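# ON THE NUMBER OF SIGNIFICANT ROOTS IN APPROXIMATION BY EXPONENTIAL SUMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beylkin and Monzón approximate $2N+1$ samples by an exponential sum whose nodes are the $N$ roots of a polynomial attached to a singular value $\sigma_M$ of a Hankel matrix. Their algorithm rests on the observation that $M$ of these roots already give an error of order $\sigma_M$. We show that this can fail completely, and we find the correct number of roots for three classes of data. For fixed $1\le M<N$ and simple $\sigma_M$, the least number of roots that guarantees an error $\mathcal O(\sigma_M)$ is $N$ for general data, $\min(2M,N)$ for Hermitian data, and $M$ for moments of nondegenerate positive measures on $[0,1]$. In the Hermitian case the constant is $\mathcal O(M^6)$, independently of $N$; in the positive case our constant depends on $N$. Bad data occur arbitrarily close to every sum of damped exponentials. For the Bessel function $J_0$ sampled at a fixed rate, a perturbation of the size of the target accuracy $N^{-A}$, $A\ge1$, can force the use of $cN/\log^3N$ roots, although $\mathcal O(\log^2N)$ exponentials suffice.

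## 1. Introduction

We study how far the exponential sums constructed in [4] can be shortened. Given $h=(h_0,\dots,h_{2N})$, let $H=H_h=(h_{j+k})_{j,k=0}^N$, with singular values $\sigma_0\ge\dots\ge\sigma_N$. For each $M$ there is a nonzero vector $u$ with

$$Hu=\sigma_M\overline u. \tag{1.1}$$

As in [4], we call $\{\sigma_M,u\}$ a *c-eigenpair* and $u(z)=\sum u_kz^k$ a *c-eigenpolynomial*. If $u$ has $N$ distinct roots $\gamma_n$, then [4, Theorem 3.1] provides weights such that

$$\Big|h_k-\sum_{n=1}^Nw_n\gamma_n^k\Big|\le\sigma_M,\qquad 0\le k\le 2N. \tag{1.2}$$

A sum of $N$ terms does not compress the data. The efficiency of the method comes from a numerical observation in [4, Section 3.1]: only $M$ weights are significant, and the corresponding $M$ roots give an error of order $\sigma_M$. The conditions under which this holds are left open there.

Two small examples show what can go wrong. First, let $h_0=1$, $h_N=\epsilon^2$, $h_{2N}=\epsilon$, and $h_k=0$ otherwise. For small $\epsilon$ we have $\sigma_0\approx1$, $\sigma_1\approx\epsilon$, and all other singular values equal $\epsilon^2$. The single node $0$ gives the error $\epsilon$ (we set $0^0=1$). However, the c-eigenpolynomial of $\sigma_1$ is

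$$z^N-\frac{\epsilon^2}{1-\sigma_1}.$$

Its roots are equally spaced on a circle, and their least squares weights are all equal and close to $1/N$.

Second, let $N=2$ and $h_k=A(-1)^k+1$, with $A\to\infty$. Then $\sigma_1\to8/3$ and $\sigma_2=0$. The c-eigenpolynomial of $\sigma_1$ has the roots $-1\pm\sqrt{4/(3A)}+\mathcal O(1/A)$, and either root alone leaves an error of order $\sqrt A$. In the first example one node has split into $N$ roots, and in the second it has split into two.

These examples lead to the following problem. Assume that $\sigma_M$ is simple, so that the roots of $u$ are determined by $h$. Let $E_K$ be the least maximum error attainable with $K$ of these roots, when both the subset and the weights are chosen optimally. For which $K$ is $E_K/\sigma_M$ bounded over a given class of data? For every $1\le M<N$ we obtain the exact answer:

| Data | Least $K$ | Bound on $E_K/\sigma_M$ |
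|---|---|---|
| arbitrary, real or complex | $N$ | $1$, from (1.2) |
| Hermitian, $h_{2N-k}=\overline{h_k}$ | $\min(2M,N)$ | $CM^6$, with $C$ absolute |
| $h_k=\int_0^1x^k\,d\mu$, where $\mu\ge0$ has more than $N$ support points in $(0,1)$ | $M$ | a constant depending on $N$ |

Thus no term can be removed from (1.2) in general. We also show that the failure is not confined to artificial sequences. It occurs next to every sum of damped exponentials, and next to the Bessel function, which is the main example of [4].

For compact infinite Hankel matrices and simple $\sigma_M$, the theory of Adamjan, Arov and Kreĭn [1] gives exactly $M$ roots in the unit disk, and these yield the error $\sigma_M$. Its application to exponential sums, and its relation to finite problems, are discussed in [2, 12]. Hermitian Toeplitz matrices are treated in [3], and quadratures based on the zeros of prolate spheroidal functions are analyzed in [10]. Accurate Hankel approximations of low rank to positive semidefinite Hankel matrices are constructed in [7], using nodes that are fixed in advance. We are not aware of earlier lower bounds for $E_K$ that exploit the restriction to the roots of $u$, or of an upper bound with $\mathcal O(M)$ roots for all Hermitian data. In our counterexamples short accurate sums exist, but the c-eigenpolynomial does not supply their nodes.

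Section 2 collects preliminaries. We prove the general lower bounds in Section 3 and work out two examples in Section 4. Sections 5 and 6 treat Hermitian data and positive measures. Two technical estimates are deferred to the appendix.

## 2. Preliminary Considerations: Hankel Matrices and Test Polynomials

We identify the space $\mathcal P_n$ of polynomials of degree at most $n$ with $\mathbb C^{n+1}$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to coefficients, $\|\cdot\|_{\mathbb T}$ is the maximum modulus on the unit circle $\mathbb T$, and $\|\cdot\|$ is the matrix $2$-norm. Normalized arc length on $\mathbb T$ is $dm$. For $p\in\mathcal P_n$ we put $p^*(z)=z^n\overline{p(1/\bar z)}$.

We use the bilinear pairing $\langle h,f\rangle=\sum h_kf_k$, so that $p^tH_hr=\langle h,pr\rangle$. Note that $\|h\|_\infty\le\|H_h\|\le(N+1)\|h\|_\infty$, and that

$$h_k=\int z^k\varphi\,dm\quad\text{implies}\quad \|H_h\|\le\|\varphi\|_{\mathbb T},\quad \|h\|_2\le\|\varphi\|_{\mathbb T}. \tag{2.1}$$

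### 2.1. The error attainable with $K$ roots

For $0\ne v\in\mathcal P_K$ let

$$Y(v)=\{y\in\mathbb C^{2N+1}:\ \langle y,f\rangle=0\text{ for all }f\in v\mathcal P_{2N-K}\}.$$

This space has dimension $K$ and depends continuously on $v$. If $v$ has $K$ distinct roots, it consists of the exponential sums with these nodes. We define

$$E_K=\min\{\|h-y\|_\infty:\ y\in Y(v),\ u=v\tilde v,\ v\in\mathcal P_K,\ \tilde v\in\mathcal P_{N-K}\}.$$

This agrees with the description in the introduction and also covers multiple roots and roots at infinity. By duality,

$$\operatorname{dist}_\infty(h,Y(v))=\max\{|\langle h,f\rangle|:\ f\in v\mathcal P_{2N-K},\ \|f\|_1\le1\}. \tag{2.2}$$

In particular $E_N\le\sigma_M$ always holds, since (1.1) gives $\langle h,ur\rangle=\sigma_M\int r(z)\overline{u(z)}\,dm$, whose modulus is at most $\sigma_M\|ur\|_{\mathbb T}$.

### 2.2. Polynomials with prescribed zeros

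A lemma of Halász (see [8] for its sharp form) states that for each $n\ge1$ there is $\chi\in\mathcal P_n$ with $\chi(0)=1$, $\chi(1)=0$ and $\|\chi\|_{\mathbb T}\le e^{2/n}$. Given points $\zeta_1,\dots,\zeta_s$ with $|\zeta_j|\ge\rho$, where $0<\rho\le1$, put $X(z)=\prod_j\chi(z/\zeta_j)$. Then $X$ is divisible by $\prod_j(z-\zeta_j)$, and

$$X\in\mathcal P_{sn},\qquad X(0)=1,\qquad \|X\|_{\mathbb T}\le e^{2s/n}\rho^{-sn}. \tag{2.3}$$

### 2.3. Hankel matrices with a prescribed c-eigenvector

The sequence $d$ below is the limiting form of the error sequence in [4], and it also appears in the infinite theory [1, 12]. We need a quantitative gap below its largest singular value.

**Lemma 2.1.** *Let $u\in\mathcal P_N$ have $N$ roots in the open unit disk. Put $\kappa=\max_{\mathbb T}|u|/\min_{\mathbb T}|u|$ and $d_k=\int z^{k-N}(u^*/u)\,dm$. Then $H_du=\overline u$, and*

$$\|H_dp\|_2^2\le(1-\kappa^{-2})\|p\|_2^2\qquad\text{for all }p\perp u.$$

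*Proof.* For $p\in\mathcal P_N$, the entry $(H_dp)_k$ is the Fourier coefficient of $F=z^{-N}pu^*/u$ at frequency $-k$. Taking $p=u$ gives the first assertion.

Both $F$ and $p/u$ are analytic in $|z|\ge1$, including infinity, so they have no positive frequencies. Write $F=F_0+F_1$, where $F_0$ contains the frequencies in $[-N,0]$. Then $\|p\|_2^2=\|H_dp\|_2^2+\|F_1\|_2^2$, and

$$\frac pu=\frac{z^NF_0}{u^*}+\frac{z^NF_1}{u^*}.$$

The first term on the right has no negative frequencies. Hence, for a constant $\alpha$, the function $p/u-\alpha$ is the negative frequency part of the second term. It follows that $\|p-\alpha u\|_2\le\kappa\|F_1\|_2$. For $p\perp u$ the left side is at least $\|p\|_2$. □

## 3. Lower Bounds for General Data

Let $1\le M<N$ and consider any sum of damped exponentials,

$$a_k=\sum_{j=1}^Mw_j\lambda_j^k,\qquad |\lambda_j|\le1-\delta, \tag{3.1}$$

with distinct nodes, nonzero weights and $0<\delta\le1$. Put $W=\sum|w_j|$ and $q(z)=\prod(z-\lambda_j)$. For $0<\sigma\le W$ define

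$$\eta_0=4^{-M-4}\delta^{3M+1}\frac{\sigma}{W},\qquad u(z)=z^{N-M}q(z)+\eta,\qquad 0<\eta\le\eta_0. \tag{3.2}$$

Our first theorem makes $u$ a c-eigenpolynomial of data close to $a$.

**Theorem 3.1.** *There is a sequence $h$, which is real if $a$ is real, with the following properties.*

1. *$\|H_h-H_a\|\le2\sigma$ and $\|h-a\|_2\le2\sigma$.*
2. *$\{\sigma,u\}$ is a c-eigenpair of $H_h$, and $\sigma_{M+1}(H_h)<\sigma$. If $\sigma_{M-1}(H_a)>3\sigma$, then $\sigma=\sigma_M(H_h)$ and this singular value is simple.*
3. *Every root $\gamma$ of $u$ lies in the open unit disk and satisfies*
$$(2^{-M}\eta)^{1/(N-M)}\le|\gamma|\le\max\{1-\delta/2,\ (\sigma/W)^{1/N}\}.$$

Thus $h$ has an $M$-term approximation with error at most $2\sigma$. The second theorem shows that the roots of $u$ do not provide one.

**Theorem 3.2.** *Let $\eta_0/2\le\eta\le\eta_0$. There is $c>0$, depending only on $\delta$ and on the nodes and weights in (3.1), such that for $\sigma<c$ the value $\sigma=\sigma_M(H_h)$ is simple and, for $0\le K\le N$,*

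$$\frac{E_K}{\sigma_M}\ge\frac c{\sqrt N}\exp\Big(\frac{\delta(N-K)}4\min\Big\{\delta,\ \frac1N\log\frac W\sigma\Big\}\Big)-2. \tag{3.3}$$

*If one of the nodes $\lambda_j$ is zero, then $E_{N-1}/\sigma_M\to\infty$ as $\sigma\to0$, for each fixed $N$.*

**Remark 3.3.** The roots of $u$ are distinct for all but finitely many $\eta$, so these data satisfy the hypothesis of (1.2). Suppose that $\sigma\le We^{-\delta N}$. Then the bound (3.3) grows exponentially with the number of discarded roots. If only $K$ weights in (1.2) exceed $\sigma_M$ in modulus, then $E_K\le(N+1)\sigma_M$, because all nodes lie in the disk. Hence all but $\mathcal O(\log N)$ of the $N$ weights exceed $\sigma_M$.

*Proof (of Theorem 3.1).* On $\mathbb T$ we have $\delta^M\le|q|\le2^M$, and $\eta\le\delta^M/2$. By Rouché's theorem, $u$ has $N$ roots in the open disk. Moreover $\delta^M/2\le|u|\le2^{M+1}$ on $\mathbb T$, so Lemma 2.1 applies with $\kappa\le4(2/\delta)^M$.

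Let $R(z)=\sum_jw_jz/(z-\lambda_j)$. Then $a_k=\int z^kR\,dm$ and $\|R\|_{\mathbb T}\le W/\delta$. Define

$$b_k=\int z^kR\,\Big(1-\frac\eta u\Big)\,dm,\qquad h=b+\sigma d. \tag{3.4}$$

If $a$ is real, its nodes and weights are symmetric under conjugation, and $h$ is real. The function $R(u-\eta)=z^{N-M}qR$ is a polynomial that vanishes at $0$. Therefore $H_bu=0$ and $H_hu=\sigma\overline u$. By (3.2),

$$\Big\|\frac{\eta R}u\Big\|_{\mathbb T}\le2\eta W\delta^{-M-1}\le\frac\sigma{8\kappa^2},$$

and Part 1 follows from (2.1).

Since $H_a$ has rank $M$, Weyl's inequality and Lemma 2.1 give

$$\sigma_{M+1}(H_h)\le\sigma\sqrt{1-\kappa^{-2}}+\frac{\sigma}{8\kappa^2}<\sigma.$$

If $\sigma_{M-1}(H_a)>3\sigma$, then $\sigma_{M-1}(H_h)>\sigma$. As $\sigma$ is a singular value of $H_h$, Part 2 follows.

A root of $u$ satisfies $|\gamma|^{N-M}|q(\gamma)|=\eta$. The bound $|q(\gamma)|\le2^M$ gives the lower estimate in Part 3. If $|\gamma|>1-\delta/2$, then $|q(\gamma)|\ge(\delta/2)^M$, and so $|\gamma|^N\le\eta(2/\delta)^M\le\sigma/W$. □

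*Proof (of Theorem 3.2).* The leading $M\times M$ block of $H_a$ is nonsingular and does not depend on $N$. Thus Part 2 of Theorem 3.1 gives the first assertion.

Write $u=v\tilde v$ with monic factors, where $v$ carries the $K$ retained roots. We reflect the discarded roots in the unit circle and, for any $j$, form the test polynomial

$$f=v\,\tilde v^*\,\frac q{z-\lambda_j}\in v\mathcal P_{2N-K}.$$

Since $|v\tilde v^*|=|u|$ on $\mathbb T$, we have $\|f\|_2\le4^M$. For $y\in Y(v)$,

$$|w_jf(\lambda_j)|=|\langle a-y,f\rangle|\le4^M(\|h-y\|_2+2\sigma).$$

Using $u(\lambda_j)=\eta\ge\eta_0/2$, we obtain a constant $c_1>0$, independent of $N$ and $\sigma$, such that

$$\|h-y\|_2+2\sigma\ \ge\ c_1\sigma\prod_{\tilde v(\gamma)=0}\Big|\frac{1-\bar\gamma\lambda_j}{\lambda_j-\gamma}\Big|. \tag{3.5}$$

Let $r$ be the upper bound for $|\gamma|$ in Theorem 3.1. Then

$$\Big|\frac{\lambda_j-\gamma}{1-\bar\gamma\lambda_j}\Big|\le\frac{|\lambda_j|+r}{1+|\lambda_j|r}\le1-\frac{\delta(1-r)}2,\qquad 1-r\ge\frac12\min\Big\{\delta,\frac1N\log\frac W\sigma\Big\}.$$

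Together with $\|h-y\|_2\le\sqrt{2N+1}\,\|h-y\|_\infty$, this proves (3.3).

Finally, suppose that $0$ is one of the nodes and that $N$ is fixed. As $\sigma\to0$, every root of $u$ approaches the set $\{\lambda_1,\dots,\lambda_M\}$. Whichever root is discarded, we apply (3.5) with the nearest $\lambda_j$, and the single factor in the product tends to infinity. □

## 4. Examples

### 4.1. The Bessel function

Fix $0<\theta<\pi$ and let $s_k=J_0(k\theta)$. These are the samples of $J_0(2N\theta x)$ on $[0,1]$, with an oversampling ratio as large as we please.

**Theorem 4.1.** *Fix $A\ge1$ and put $\epsilon=N^{-A}$. There are $c,C>0$, depending only on $\theta$ and $A$, such that for all large $N$ there is a real sequence $h$ with the following properties.*

1. *$\|H_h-H_s\|\le3\epsilon$, and $h$ is approximated with error at most $2\epsilon$ by a sum of at most $C\log^2N$ exponentials.*
2. *$H_h$ has a simple singular value in $[\epsilon/2,\epsilon]$, of index at most $C\log^2N$, whose c-eigenpolynomial has $N$ distinct roots.*
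3. *For this polynomial, $E_K\ge cN^{-1/2}$ whenever $K\le cN/\log^3N$.*

Up to logarithms, the number of terms is thus that of a Fourier representation.

*Proof.* In Section 8.1 we construct a real sum (3.1) with

$$\|s-a\|_\infty\le\frac\epsilon{2N},\qquad M\le C\log^2N,\qquad\delta\ge N^{-C},\qquad1\le W\le C. \tag{4.1}$$

Compute $\eta_0$ for $\sigma=\epsilon/2$, and fix $\eta\in[\eta_0/2,\eta_0]$ so that $u$ has distinct roots. Theorem 3.1 then applies for every $\sigma\in[\epsilon/2,\epsilon]$, with $b$ and $d$ in (3.4) independent of $\sigma$. The determinant of $\sigma^2I-H_h^*H_h$ on $u^\perp$ is a polynomial in $\sigma$, whose leading coefficient is nonzero by Lemma 2.1. We may therefore choose $\sigma$ to be a simple singular value. This proves Parts 1 and 2. We also have $\|h-s\|_2\le3\epsilon$.

Since $\log(1/\eta)\le C\log^3N$, the roots of $u$ have modulus at least $\rho=1-C\log^3N/N$. Apply (2.3) to the roots of $q^*$, which lie outside the unit disk, with $n=\lfloor N/(2M)\rfloor$. We obtain a multiple $X$ of $q^*$, of degree at most $N/2$, with $X(0)=1$ and $\|X\|_{\mathbb T}\le1+o(1)$. For a monic factorization $u=v\tilde v$ with $\deg v=K$, set

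$$g=v\,\tilde v^*X/q^*.$$

On $\mathbb T$ we have $|g|=|X|\,|u/q|\le1+o(1)$, whereas $|g(0)|=|v(0)|\ge\rho^K$. Hence

$$\|g-g(0)\|_2^2\le2K(1-\rho)+o(1).$$

By the asymptotics of $J_0$, the infinite sequence $t_k=s_k-2s_{k+1}\cos\theta+s_{k+2}$ is $\mathcal O(k^{-3/2})$, so it is square summable. It is not identically zero, since $s_0=1$ and $s_k\to0$. Fix $l$ with $t_l\ne0$, and let $f=z^l(1-2z\cos\theta+z^2)g$. For large $N$ we have $f\in v\mathcal P_{2N-K}$ and $\|f\|_2\le5$. If $K(1-\rho)$ is below a small constant, then

$$|\langle s,f\rangle|=\Big|\sum_kt_{l+k}g_k\Big|\ge|t_l|\rho^K-\|t\|_2\|g-g(0)\|_2\ge\frac{|t_l|}2 .$$

Thus $\|h-y\|_2\ge|t_l|/10-3\epsilon$ for every $y\in Y(v)$, which proves Part 3. □

### 4.2. Failure for all leading singular values

One might hope to avoid a bad c-eigenpolynomial by changing the index, or by pooling the roots of several c-eigenpolynomials. The next example excludes both remedies over any prescribed finite range of singular values, however fast they decay.

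**Theorem 4.2.** *Let $1=\alpha_0>\alpha_1>\dots>\alpha_L>0$ and $\beta>0$. There is $c>0$ such that, for all large $N$, some real sequence $h$ has the following properties.*

1. *$\sigma_0,\dots,\sigma_L$ are simple, $|\sigma_M-\alpha_M|\le\beta$ for $M\le L$, and $\sigma_{L+1}\le\beta$.*
2. *For $1\le M\le L$ there is an $M$-term sum $y$ with $\|H_h-H_y\|\le\alpha_M+\beta$.*
3. *If $1\le K\le c\sqrt N$, every $K$-term sum whose nodes are roots of any of the c-eigenpolynomials of $\sigma_0,\dots,\sigma_L$ has maximum error at least $1/(12K)$.*

For $\alpha_M=2^{-M}$, an exponential rate of convergence is replaced by a rate no better than $1/K$.

*Proof.* We may assume that $2\beta$ is smaller than every gap in $\alpha_0>\dots>\alpha_L>0$. Let

$$r_k=\sum_{j=1}^L\alpha_j(1-x_j^2)x_j^k,\qquad x_j=1-\tau^j,\qquad\Gamma=(r_{j+k})_{j,k\ge0}.$$

The unit vectors $\sqrt{1-x_j^2}\,(x_j^k)_{k\ge0}$ become orthogonal as $\tau\to0$. Fix $\tau$ so small that the nonzero eigenvalues of $\Gamma$ are within $\beta/3$ of $\alpha_1,\dots,\alpha_L$, and that for each $M$ the part of $\Gamma$ coming from the terms $j\ge M$ has norm at most $\alpha_M+\beta/3$.

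We claim that an eigenvector $\xi$ of $\Gamma$ with eigenvalue $\lambda>0$ has $\xi_0\ne0$. The matrix $\Gamma'=(r_{j+k+1})$ is positive semidefinite, and $\Gamma^2-\Gamma'^2=rr^t$. If $\xi_0=0$, then $r^t\xi=\lambda\xi_0=0$. Hence $\Gamma'^2\xi=\lambda^2\xi$, and so $\Gamma'\xi=\lambda\xi$. But $(\Gamma'\xi)_k=\lambda\xi_{k+1}$, which forces $\xi=0$.

Let $r^{(n)}$ agree with $r$ for $k\le n$ and vanish for $k>n$, and let $\Gamma_n$ be its Hankel matrix, of size $n+1$. Fix $n$ so large that $\|\Gamma-\Gamma_n\|\le\beta/6$, with $\Gamma_n$ extended by zeros, and that the $L$ leading eigenvectors of $\Gamma_n$ still have $\xi_0\ne0$. The last row of $\Gamma_n\xi=\lambda\xi$ reads $r_n\xi_0=\lambda\xi_n$. Hence these eigenvectors also have $\xi_n\neq0$.

For $N>n$ put $\eta=\beta/2$, $h_0=1$, $h_{N-n}=\eta$, and $h_k=r^{(n)}_{2N-k}$ for all other $k$. The matrix $H_h$ splits into two blocks. On the indices $1,\dots,N-n-1$ it is $\eta$ times a permutation matrix. On the indices $0,N,N-1,\dots,N-n$ it is

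$$\begin{pmatrix}1&\eta\,\mathbf e_n^t\\ \eta\,\mathbf e_n&\Gamma_n\end{pmatrix},$$

where $\mathbf e_n$ is the $n$-th coordinate vector. Part 1 follows from Weyl's inequality. For Part 2 take $y_k=0^k+\sum_{1\le j<M}\alpha_j(1-x_j^2)x_j^{2N-k}$.

Each of the $L+1$ leading eigenvectors $(u_0,\xi)$ of the second block has $u_0\ne0$. Otherwise $\xi$ would be one of the $L$ leading eigenvectors of $\Gamma_n$ and would have $\xi_n=0$. The c-eigenpolynomials are therefore $u_0+z^{N-n}U(z)$, with $u_0\neq0$ and $U$ independent of $N$. Consequently all their roots have modulus at least $\rho=e^{-C/N}$.

Given a sum $y$ with $K$ such nodes, take $X$ from (2.3) with both parameters equal to $K$. If $K\le c\sqrt N$ and $c$ is small, then $\deg X<N-n$. Thus $\langle h-y,X\rangle=1$, while

$$\|X\|_1\le\sqrt{K^2+1}\;e^2\rho^{-K^2}\le12K.$$

This proves Part 3. □

## 5. Hermitian Data and Toeplitz Matrices

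We call $h$ *Hermitian* if $h_{2N-k}=\overline{h_k}$. Reversing the rows of $H$ then gives the Hermitian Toeplitz matrix $T=(h_{N+k-j})_{j,k=0}^N$, and $H^*H=T^2$. This class contains the trigonometric moments studied in [3], and the samples of any real function that is even about the midpoint of the interval, such as the Dirichlet kernel.

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. If $h$ is Hermitian, $1\le M<N$, and $\sigma_M$ is simple, then*

$$E_{\min(2M,N)}\le CM^6\sigma_M.$$

**Theorem 5.2.** *For every $1\le M<N$, the ratio $E_{\min(2M,N)-1}/\sigma_M$ is unbounded over the Hermitian data for which $T$ is positive definite, $\sigma_M$ is simple, and $u$ has $N$ distinct roots.*

**Remark 5.3.** Theorem 5.1 suggests a way to protect the algorithm against the examples above. Any sequence can be written as $h=h'+ih''$ with Hermitian $h'$ and $h''$. If $2M<N$, Weyl's inequality shows that the singular values of index $2M$ of both parts are at most $\sigma_M(H_h)$. When these two singular values are simple, their c-eigenpolynomials together supply at most $8M$ nodes that approximate $h$ with error $\mathcal O(M^6\sigma_M)$.

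The proof of Theorem 5.1 uses two lemmas. The first is a known selection principle based on maximal volume (compare [5]).

**Lemma 5.4.** *Let $x_1,\dots,x_n$ be vectors in a normed space, and let $Y$ be a subspace of dimension $\nu$. There are at most $\nu$ of these vectors whose span $Y'$ satisfies $\operatorname{dist}(x_i,Y')\le(\nu+1)\operatorname{dist}(x_i,Y)$ for all $i$.*

*Proof.* Let $y_i\in Y$ be nearest to $x_i$, and put $t_i=\|x_i-y_i\|+\varepsilon$. Among the vectors $y_i/t_i$, choose a basis of their span whose determinant has the largest modulus, and let $I$ be its index set. By Cramer's rule, $y_i/t_i=\sum_{j\in I}\alpha_{ij}y_j/t_j$ with $|\alpha_{ij}|\le1$. Hence $\|x_i/t_i-\sum_{j\in I}\alpha_{ij}x_j/t_j\|\le\nu+1$. Let $\varepsilon\to0$ along a sequence for which $I$ is constant. □

The second lemma passes from the quadratic form on $\mathcal P_N$ to all $2N+1$ samples. For a polynomial $q$ of degree $\nu\le N$, put

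$$\Lambda_N(x)=\max\{|p(x)|^2:\ p\in q\mathcal P_{N-\nu},\ \|p\|_2=1\}.$$

**Lemma 5.5.** *Let the roots of $q$ lie in $0<|z|\le1$. For $|x|=1$ and $f\in qq^*\mathcal P_{2N-2\nu}$,*

$$|f(x)|\le C(\nu+1)^3\,\frac{\Lambda_N(x)}{N+1}\,\|f\|_{\mathbb T},$$

*where $C$ is absolute.*

We prove it in Section 8.2.

*Proof (of Theorem 5.1).* Since $E_N\le\sigma_M$, we assume $2M<N$. As $\sigma=\sigma_M$ is simple, $Tu=\pm\sigma u$. Changing the sign of $h$ if necessary, we take $Tu=-\sigma u$. The vector $u^*$ solves the same equation, so after scaling $u^*=u$. The Hermitian sequence $b=h+\sigma\mathbf e_N$ belongs to $Y(u)$.

We may assume that $u$ has $N$ distinct roots. Indeed, such polynomials $u'$ are dense among those with $u'^*=u'$. As $u'\to u$, we can choose $b'\in Y(u')$ tending to $b$, and the Hermitian part of $b'$ also lies in $Y(u')$. Subtracting $\sigma\mathbf e_N$ from it gives data near $h$, with the same simple $\sigma_M$ and with eigenvector $u'$. Along a subsequence the chosen factorizations of $u'$ converge, and the bound passes to the limit by (2.2).

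The roots are now nonzero and symmetric under $\gamma\mapsto1/\bar\gamma$. Write $b=\sum_\gamma c_\gamma V_\gamma$, where $V_\gamma=(\gamma^{k-N})_{k=0}^{2N}$. By uniqueness, $c_{1/\bar\gamma}=\overline{c_\gamma}$. For $p\in\mathcal P_N$,

$$\overline p^{\,t}(T+\sigma I)p=\langle b,pp^*\rangle=\sum_\gamma c_\gamma\,p(\gamma)\,\overline{p(1/\bar\gamma)}. \tag{5.1}$$

We count signs in the classical way (compare [6]). The form (5.1) has rank $N$, and the $N$ values $p(\gamma)$ are independent, so no $c_\gamma$ vanishes. A root on $\mathbb T$ contributes one square with the sign of $c_\gamma$. A reflected pair off $\mathbb T$ contributes one square of each sign.

Let $T$ have $M_-$ eigenvalues below $-\sigma$ and $M_+$ eigenvalues above $\sigma$, so that $M_-+M_+=M$. Let $q_1$ be the monic polynomial formed from the roots inside the disk and the roots on $\mathbb T$ with $c_\gamma<0$. The sign count gives $\deg q_1=M_-$. Denote by $G$ the set of roots on $\mathbb T$ with $c_\gamma>0$.

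On $S=q_1\mathcal P_{N-M_-}$ the form (5.1) equals $\sum_{\gamma\in G}c_\gamma|p(\gamma)|^2$. It is at most $2\sigma\|p\|_2^2$ on a subspace $S_0\subset S$ of codimension at most $M_+$. Let $\ell_\gamma$ denote evaluation at $\gamma$. Taking the trace over $S_0$, we get

$$\sum_{\gamma\in G}c_\gamma\big\|\ell_\gamma|_{S_0}\big\|^2\le2\sigma(N+1).$$

In the dual of $S$, the norm of $\ell_\gamma|_{S_0}$ is the distance from $\ell_\gamma$ to the annihilator of $S_0$. Lemma 5.4, applied to this annihilator, selects at most $M_+$ points of $G$. Adjoin them to the roots of $q_1$ to obtain a polynomial $q$ of degree $\nu\le M$. The distance from $\ell_\gamma$ to the span of the selected functionals is $\Lambda_N(\gamma)^{1/2}$. Therefore

$$\sum_{\gamma\in G}c_\gamma\Lambda_N(\gamma)\le2(M+1)^2\sigma(N+1).$$

By (2.2), Lemma 5.5, and the inequality $\|f\|_{\mathbb T}\le\|f\|_1$,

$$\sum_{\gamma\in G}c_\gamma\operatorname{dist}_\infty\big(V_\gamma,Y(qq^*)\big)\le C(M+1)^5\sigma. \tag{5.2}$$

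The polynomial $qq^*$ has double roots on $\mathbb T$, and it remains to replace these repetitions by further roots of $u$. Let $Y_0\subset Y(qq^*)$ be spanned by the $V_\gamma$ with $qq^*(\gamma)=0$. These $\gamma$ are roots of $u$, and they include every root outside $G$. Apply Lemma 5.4 in the quotient of $(\mathbb C^{2N+1},\|\cdot\|_\infty)$ by $Y_0$, to the vectors $V_\gamma$, $\gamma\in G$, and the subspace $Y(qq^*)/Y_0$, whose dimension is at most $\nu$. Together with $Y_0$, the selected vectors span a space $Y_1$ that uses at most $2\nu$ roots of $u$. By (5.2),

$$\operatorname{dist}_\infty(h,Y_1)\le\sigma+\sum_{\gamma\in G}c_\gamma\operatorname{dist}_\infty(V_\gamma,Y_1)\le\sigma+C(M+1)^6\sigma.\qquad\square$$

*Proof (of Theorem 5.2).* Let $n=\min(M,N-M)$, and fix distinct points $\xi_1,\dots,\xi_M,\zeta_1,\dots,\zeta_{N-M-n}$ on $\mathbb T$. For $\beta>0$ and $0<\tau\le1$, let $h=\mathbf e_N+b$, where

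$$b_{N+k}=\frac\beta{\tau^2}\Big(\sum_{j\le n}\xi_j^k\cosh\tau k+\sum_{j>n}\xi_j^k\Big)-\beta\sum_l\zeta_l^k,\qquad|k|\le N.$$

This is an exponential sum with $N$ distinct nodes. By the sign count above, $T-I$ has rank $N$ and exactly $M$ positive eigenvalues. It differs from a positive semidefinite matrix by a matrix of norm at most $C_N\beta$, uniformly in $\tau$. Fix $\beta<1/C_N$. Then $T$ is positive definite, $\sigma_M=1$ is simple, and the roots of $u$ are the nodes of $b$. We take $u$ monic.

The nodes $\xi_je^{\pm\tau}$, $j\le n$, and $\xi_j$, $j>n$, number $M+n=\min(2M,N)$. If one of them, say $\gamma$, is discarded, we use $f=u/(z-\gamma)$ in (2.2). As $\tau\to0$, the norm $\|f\|_1$ stays bounded, while

$$|\langle h,f\rangle|\ge\frac\beta{2\tau^2}\,|\gamma^{-N}u'(\gamma)|\ge\frac c\tau.\qquad\square$$

## 6. Moments of Positive Measures

Equally spaced samples of a completely monotone function, such as $r^{-\alpha}$ on $[\delta,1]$, have the form

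$$h_k=\int_0^1x^k\,d\mu(x),\qquad\mu\ge0. \tag{6.1}$$

For such data the number of roots observed in [4] is correct.

**Theorem 6.1.** *Let the finite measure $\mu$ in (6.1) have at least $N+1$ support points in $(0,1)$, and let $1\le M<N$. Then $\sigma_M$ is simple, and its c-eigenpolynomial has exactly $M$ roots in the closed unit disk. They are distinct, lie in $(0,1)$, and give an error of at most $C_N\sigma_M$, where $C_N$ depends only on $N$. The ratio $E_{M-1}/\sigma_M$ is unbounded over this class.*

*Proof.* The matrix $H$ is strictly totally positive. By the theorem of Gantmacher and Kreĭn [11, Chapter 5], its eigenvalues are positive and simple, and the real eigenvector $u$ of $\sigma=\sigma_M$ has exactly $M$ sign changes, with $u_0u_N\ne0$.

The form $Q[p]=\sigma\|p\|_2^2-\int|p|^2d\mu$ on $\mathcal P_N$ has kernel $\mathbb Cu$ and $M$ negative squares. Let $Z$ be multiplication by $z$ modulo $u$, acting on $\mathcal P_{N-1}$. Its eigenvalues are the roots of $u$, and

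$$Q[Zp]-Q[p]=\int(1-x^2)|p|^2\,d\mu>0\qquad(p\ne0).$$

We use the standard inertia argument for this Stein inequality. No eigenvalue lies on $\mathbb T$. On the spectral subspace of the roots inside the disk, $Z^np\to0$, so $Q$ is negative definite. On that of the roots outside, $Z^{-n}p\to0$, so $Q$ is positive definite. Hence $u=qg$, where $q$ is monic of degree $M$ and carries the roots inside the disk. The second spectral subspace is $q\mathcal P_{N-M-1}$, and thus

$$\int|p|^2d\mu\le\sigma\|p\|_2^2\qquad\text{for }p\in q\mathcal P_{N-M}. \tag{6.2}$$

Inequalities of this type are due to Melkman and Micchelli [9].

Since $\sigma u_k=\int x^ku(x)\,d\mu$ and the kernel $x^k$ diminishes variation, $u(x)$ changes sign at least $M$ times in $(0,1)$. This locates the roots of $q$. Multiplication by $z-\gamma$ with $\gamma>0$ adds at least one sign change to a sequence of coefficients. The coefficients of $g$ therefore have one sign, and we scale $u$ so that $g(1)=1$.

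Consider all pairs $(q,g)$ in which $q$ is monic of degree $M$ with roots in $[0,1]$, and $g\in\mathcal P_{N-M}$ has nonnegative coefficients, satisfies $g(1)=1$, and has no roots in the open disk. By Hurwitz's theorem this set is compact, and each of its pairs is coprime. The map $(a,b)\mapsto ga+qb$ from $\mathcal P_{M-1}\times\mathcal P_{2N-2M}$ to $\mathcal P_{2N-M}$ thus has a uniformly bounded inverse. Every $f\in q\mathcal P_{2N-M}$ can then be written as

$$f=ua+q^2b,\qquad\|a\|_1+\|b\|_1\le C_N\|f\|_1.$$

By (1.1), $|\langle h,ua\rangle|\le\sigma\|u\|_2\|a\|_2$. By (6.2) and the Cauchy–Schwarz inequality, $|\langle h,q^2z^{j+k}\rangle|\le\sigma\|q\|_2^2$ for $0\le j,k\le N-M$. As $\|u\|_2,\|q\|_2\le2^M$, the error bound follows from (2.2).

Finally, $E_{M-1}\ge\sigma_{M-1}/(N+1)$, since the approximating Hankel matrix has rank less than $M$. The ratio $\sigma_{M-1}/\sigma_M$ is unbounded as $\mu$ tends to a measure with $M$ atoms. □

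## 7. Conclusions

The $N$-term representation of [4] cannot be shortened for general data, and fast decay of the singular values does not guarantee that few roots are significant. Additional structure does give such a guarantee. For simple $\sigma_M$, Hermitian symmetry limits the number of roots needed to $2M$, and positivity on $[0,1]$ limits it to $M$. Neither count can be lowered when $2M\le N$.

Our lower bounds concern the worst case. In particular, Theorem 4.1 requires a specially chosen perturbation and does not contradict the computations for $J_0$ reported in [4]. We have not determined the best power of $M$ in Theorem 5.1, and we have not proved that the constant in Theorem 6.1 can be taken independent of $N$.

## 8. Appendix

### 8.1. The approximation (4.1)

We use the trapezoidal rule after an exponential change of variable, as is done for power functions in [4]. Hankel's integral [14, §6.12] gives, for $x>0$,

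$$J_0(x)=\frac{\sqrt2}\pi\operatorname{Re}\Big(e^{i(x-\pi/4)}\int_{-\infty}^\infty\frac{e^{t/2-xe^t}}{(1+ie^t/2)^{1/2}}\,dt\Big).$$

For $x\ge\theta$ the integrand is analytic in $|\operatorname{Im}t|\le\pi/4$, where it is bounded by $2\exp(\operatorname{Re}t/2-\theta e^{\operatorname{Re}t}/2)$. The trapezoidal rule with step $\Delta\le1$ therefore has error at most $Ce^{-\pi^2/(2\Delta)}$, uniformly in $x\ge\theta$ [13, Theorem 5.1]. Discarding the points with $|t|>B$ adds at most $Ce^{-B/2}$.

Take $1/\Delta$ and $B$ to be large multiples of $\log N$. This gives the required accuracy at $x=k\theta$ for all $k\ge1$, with $\mathcal O(\log^2N)$ distinct nodes $\exp(\theta(\pm i-e^{n\Delta}))$. Their moduli are at most $1-N^{-C}$, and the moduli of the weights have a bounded sum. If necessary, we add the node $0$ to make $a_0=1$. Then $W\ge1$, and (4.1) holds.

### 8.2. Proof of Lemma 5.5

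Put $s=\nu+1$ and $l=\lfloor N/s^2\rfloor$. We first show that the degree may be increased slightly:

$$\Lambda_{N+2l}(x)\le e^{16}\Lambda_N(x). \tag{8.1}$$

We may assume $l\ge1$. By duality, $\Lambda_n(x)$ is the minimum of $\sum_{k=0}^n|x^k-y_k|^2$ over the solutions $y$ of the linear recurrence with characteristic polynomial $q$. Let $y$ be optimal for $n=N$, and put $\varepsilon_k=x^k-y_k$ for all $k\ge0$.

Apply (2.3), with $\rho=1$ and with $\lfloor N/s\rfloor$ in place of $n$, to the reciprocals of the $s$ roots of $(z-x)q$. We obtain $X\in\mathcal P_N$ with

$$\|X-1\|_2^2\le\|X\|_{\mathbb T}^2-1\le e^{8s^2/N}-1,\qquad\sum_jX_j\varepsilon_{n-j}=0\quad(n\ge N).$$

Hence $|\varepsilon_n|^2\le(e^{8s^2/N}-1)\sum_{k<n}|\varepsilon_k|^2$ for $n>N$. Using this $2l$ times gives (8.1).

Next we construct an approximate square root of $f$. We may assume that $x^{-N}f(x)>0$. Replacing $f$ by $(f+f^*)/2$ preserves $f(x)$ and does not increase $\|f\|_{\mathbb T}$. Thus $f=qq^*r$ with $r=r^*\in\mathcal P_{2N-2\nu}$. By continuity we may assume that $r$ has $2N-2\nu$ distinct roots, and we normalize $\|f\|_{\mathbb T}=1$.

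The roots of $r$ off $\mathbb T$ form reflected pairs, so the number of roots on $\mathbb T$ is even. Factor $r=r_1r_2$, with $r_1,r_2\in\mathcal P_{N-\nu}$, by giving each factor one root from every pair and by assigning the roots on $\mathbb T$ alternately. On $\mathbb T$ the ratio $|r_1/r_2|$ is then a constant multiple of $|\Phi|$, where

$$\Phi(z)=\prod_j\frac{z-\alpha_j}{z-\beta_j}$$

has interlacing zeros and poles on $\mathbb T$. Up to sign and an additive constant, $\arg\Phi$ is $\pi$ times the harmonic measure of the union of the disjoint arcs $(\alpha_j,\beta_j)$.

Put $\delta=1/(l+1)$ and $z_0=(1-\delta)x$. After multiplying $\Phi$ by a constant and rescaling $r_1$ and $r_2$ reciprocally, we have $|\arg\Phi|\le\pi/2$ in the disk, $|\Phi(z_0)|=1$, and $|r_1/r_2|=|\Phi|$ on $\mathbb T$. Exchanging the factors if necessary, we also have $|\Phi(x)|\ge1$. Let $P$ be the Poisson kernel at $z_0$. As in Kolmogorov's theorem on conjugate functions, the inequality $|\Phi|^{2/3}\le2\operatorname{Re}\Phi^{2/3}$ gives $\int|\Phi|^{2/3}P\,dm\le2$. Since $|qr_1|^2=|f\Phi|$ on $\mathbb T$,

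$$|qr_1(x)|^2\ge|f(x)|,\qquad\int|qr_1|^{4/3}P\,dm\le2. \tag{8.2}$$

Finally we localize at $x$. Let $D(z)=\delta\sum_{j=0}^l(\bar xz)^j$, so that $D(x)=1$. On $\mathbb T$ we have $|D|\le1$ and $|z-z_0||D(z)|\le3\delta$, and therefore $|D|^{8/3}\le|D|^2\le9\delta P$. By (8.2), the polynomial $p=qr_1D^2\in q\mathcal P_{N+2l-\nu}$ satisfies $\int|p|^{4/3}dm\le18\delta$. The Hölder and Hausdorff–Young inequalities, together with $\delta\le s^2/(N+1)$, give

$$\|p\|_2^2\le(3N+1)^{1/2}\Big(\sum_k|p_k|^4\Big)^{1/2}\le(3N+1)^{1/2}(18\delta)^{3/2}\le\frac{Cs^3}{N+1}.$$

Since $|f(x)|\le|p(x)|^2\le\Lambda_{N+2l}(x)\|p\|_2^2$, the lemma follows from (8.1). □

## References

[1] V. M. Adamjan, D. Z. Arov, and M. G. Kreĭn. Analytic properties of the Schmidt pairs of a Hankel operator and the generalized Schur-Takagi problem. *Mat. Sb. (N.S.)*, 86(128):34–75, 1971.

[2] F. Andersson, M. Carlsson, and M. V. de Hoop. Sparse approximation of functions using sums of exponentials and AAK theory. *J. Approx. Theory*, 163:213–248, 2011.

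[3] G. Beylkin and L. Monzón. On generalized Gaussian quadratures for exponentials and their applications. *Appl. Comput. Harmon. Anal.*, 12:332–373, 2002.

[4] G. Beylkin and L. Monzón. On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.*, 19:17–48, 2005.

[5] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, and D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. In *Proc. 34th International Conference on Machine Learning*, 2017.

[6] P. Delsarte and Y. Genin. Spectral properties of finite Toeplitz matrices. In *Mathematical Theory of Networks and Systems*, Lecture Notes in Control and Information Sciences 58. Springer, 1984.

[7] M. Kapralov, C. Musco, and K. Sheth. Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418, 2025.

[8] M. Lachance, E. B. Saff, and R. S. Varga. Inequalities for polynomials with a prescribed zero. *Math. Z.*, 168:105–116, 1979.

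[9] A. A. Melkman and C. A. Micchelli. Spline spaces are optimal for $L^2$ $n$-width. *Illinois J. Math.*, 22:541–564, 1978.

[10] A. Osipov and V. Rokhlin. On the evaluation of prolate spheroidal wave functions and associated quadrature rules. *Appl. Comput. Harmon. Anal.*, 36:108–142, 2014.

[11] A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.

[12] G. Plonka and V. Pototskaia. Application of the AAK theory for sparse approximation of exponential sums. arXiv:1609.09603, 2016.

[13] L. N. Trefethen and J. A. C. Weideman. The exponentially convergent trapezoidal rule. *SIAM Rev.*, 56:385–458, 2014.

[14] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, second edition, 1944.
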